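# Polynomial Ranking Supermartingales Are Complete for Counter Programs That Run in Polynomial Time with Overwhelming Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nondeterministic probabilistic counter programs (VASS MDPs). They have finite control, add constant vectors drawn from finite rational distributions, and halt when a counter becomes negative. They make no other tests. Suppose that such a program, started with counters at most $n$, halts in time polynomial in $n$ except with probability below $e^{-n}$, under every scheduler. We prove that it then has a polynomial ranking supermartingale with a Handelman certificate. Hence the linear-programming method of Chatterjee, Fu and Goharshady succeeds on it, although the state space is unbounded. We also show that the hypothesis is decidable, in NP. For strongly connected programs that satisfy it, the best time bound is $n^{k+o(1)}$ for a computable rational $k$, and a supermartingale of degree at most $k$ exists. The hypothesis cannot be weakened to polynomial expected time.

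## 1 Introduction

*Counter Programs.* Vector addition systems with states (VASS) are a standard abstraction of loops over integer counters. Adding random and demonic choice gives VASS Markov decision processes, which we call counter programs. They express nested loops, random walks in many dimensions, and combinations in which each feeds the other.

*The Completeness Question.* Chatterjee, Fu and Goharshady [7] prove termination by searching for a polynomial ranking supermartingale (pRSM). With Handelman's theorem [9], the search is a linear program. Their semi-completeness guarantee has two conditions: the guard is compact, and a pRSM exists. Two of their six benchmarks, a gambler's ruin with a symbolic bound and a nested loop, have unbounded guards, where Handelman's theorem does not apply. The linear program nevertheless solves both. We ask whether a condition on the *running time alone* guarantees success on unbounded programs.

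*Previous Results.*

- *Supermartingales.* Ranking supermartingales [6] and related proof rules have completeness theorems when very general functions are allowed [8, 13]. Polynomial templates can lose completeness [11].
- *Nonprobabilistic Counter Programs.* Following Brázdil et al. [5], Leroux [12] characterized the VASS with polynomial running time. Zuleger [15] computed the exact exponent for strongly connected VASS. These results use hierarchies of linear functions.
- *Probabilistic Counter Programs.* Linear expected time is decidable under a restriction on end components [4]. Ajdarów and Kučera [3] introduced asymptotic estimates, whose failure probability need only tend to zero. Ajdarów [1, 2] extended the polynomial/exponential dichotomy to VASS MDPs. A polynomial asymptotic estimate does not yield a ranking supermartingale: the fair walk on a half-line has a quadratic estimate and infinite expected time.

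*Our Contributions.* Call a counter program *polynomial with overwhelming probability* (w.o.p.) if it satisfies the hypothesis of the abstract.

1. *Completeness.* Every counter program that is polynomial w.o.p. has a pRSM with a Handelman certificate. The dimension, control graph, drifts and covariances are arbitrary.
2. *Decidability.* Being polynomial w.o.p. is characterized by finite certificates and is in NP.
3. *Exact Exponent.* For strongly connected programs that are polynomial w.o.p., the exponent exists, is rational and computable, and bounds the degree of a pRSM.
4. *Nonprobabilistic Programs.* A VASS terminates in polynomial time if and only if it has a polynomial ranking function with a Handelman certificate.

*Technical Contributions and Novelty.* We borrow the duality between linear functions and flows from [5, 12, 15]. Letting a counter's coefficient vary between suitably chosen components is Zuleger's idea [15]. The role of actions with zero drift and nonzero variance appears in [3, 1].

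Two steps are new. First, we extract a certificate from the true growth exponents of the program. If none existed, we could interleave near-optimal runs, cancel their noise by feedback at several scales, and beat an exponent. Second, the bounds in a certificate can depend on each other circularly. We show that they still combine into one polynomial whose inequalities hold coefficient by coefficient.

*Organization of the Paper.* Sect. 2 defines the programs and Sect. 3 states the main results. Sect. 4 introduces the certificates, and Sect. 5 turns them into pRSMs. The proofs are in the appendices.

## 2 Probabilistic Counter Programs

### 2.1 Basic Notations and Concepts

For real polynomials, $F\preceq G$ means that $G-F$ has nonnegative coefficients. We use two standard tail bounds, both consequences of the exponential estimates in [10]. Each fails with probability $O(e^{-2n})$.

- A martingale that starts at $0$, has increments bounded by $F$, and moves at no more than $B$ predictable steps stays within $O(F\sqrt{nB})$.
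- A random walk with bounded i.i.d. steps of negative mean stays below $O(n)$.

### 2.2 Counter Programs

**Definition 1 (Counter Program).** A *counter program* has finite nonempty sets of *states*, *counters* and *actions*. An action $a$ has a source state $q$ and finitely many *edges* $e=(q,u_e,q')$. Here $u_e$ is an integer vector indexed by the counters. The edges of $a$ have rational probabilities $p_e>0$ that sum to $1$. Every state is the source of some action.

At each step a scheduler, which sees the history, picks an action at the current state. An edge is sampled, $u_e$ is added to the counters, and control passes to $q'$. The *termination time* $T$ is the first time at which some counter is negative. By averaging, randomized schedulers achieve no larger probabilities than deterministic ones.

A program is *strongly connected* if its graph of edges is. An *item* is a counter or an action. The *value* of an action is the number of times it has been used.

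**Example 1 (Gambler's Ruin).** There is one state, and one action adds $(1,-1)$ or $(-1,1)$ to $(x,y)$ with equal probability.

**Example 2 (Nested Loop with Noise).** There are two states and counters $x,y,z,u$. In state 1, action $a_1$ moves a unit from $x$ to $y$ and adds a fair $\pm1$ to $u$. In state 2, action $a_2$ moves a unit from $y$ to $x$. Actions $b_1,b_2$ change the state and decrement $z$.

## 3 Termination over Counter Programs

**Definition 2 (Polynomial w.o.p.).** Let $\mathsf T(n)$ be the least $t$ such that $\mathbb P(T>t)<e^{-n}$ for all schedulers, initial states and initial counters in $\{0,\dots,n\}$. It is $\infty$ if there is no such $t$. The program is *polynomial w.o.p.* if $\mathsf T(n)\le n^k$ for some $k$ and all large $n$.

Replacing $e^{-n}$ by $e^{-n^\varepsilon}$, for any $\varepsilon>0$, gives the same class. For a VASS, where every action has one edge, $\mathsf T(n)$ is the worst-case running time.

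A *polynomial map* $F$ assigns a polynomial $F_q$ in the counters to every state $q$. For an edge $e=(q,u_e,q')$ and an action $a$, put
$$\Delta_eF(x)=F_{q'}(x+u_e)-F_q(x),\qquad D_aF=\sum_{e\text{ of }a}p_e\,\Delta_eF .$$

**Definition 3 (Handelman pRSM).** A *Handelman pRSM* is a polynomial map $\eta\succeq0$ with $D_a\eta\preceq-1$ for every action $a$.

**Remark 1.** Such a map makes the linear program of [7] feasible. Write the program as a control flow graph with test, demonic, probabilistic and assignment labels. Let $U$ bound the absolute values of all updates. Use the invariant $x\ge-U$ at tests and $x\ge0$ elsewhere. With $y=x+U\mathbf 1$, assign to the four kinds of labels
$$4\eta_q(y),\qquad 4\eta_q(y)-1,\qquad 2+4\sum_ep_e\eta_{q'}(y+u_e),\qquad 1+4\eta_{q'}(y+u_e).$$
Every polynomial that must be nonnegative is then a nonnegative combination of products of at most $\deg\eta$ invariant polynomials. So the algorithm succeeds with both degree parameters equal to $\deg\eta$, and proves $\mathbb E(T)=O(n^{\deg\eta})$.

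**Theorem 1 (Completeness).** *Every counter program that is polynomial w.o.p. has a Handelman pRSM. Deciding whether a counter program is polynomial w.o.p. is in NP.*

**Theorem 2 (Exact Exponent).** *Let the program be strongly connected, and suppose that $k^*=\liminf_n\log\mathsf T(n)/\log n$ is finite. Then $\mathsf T(n)=n^{k^*+o(1)}$, the number $k^*$ is rational and computable, and there is a Handelman pRSM of degree at most $k^*$.*

A ranking function of degree $d$ bounds the running time of a VASS by $O(n^d)$. This gives the following corollary, in which the exponent itself is known from [15].

**Corollary 1.** *A VASS terminates in polynomial time if and only if it has a Handelman pRSM. If it does and is strongly connected, the least possible degree is exactly $k^*$.*

Polynomial expected time is not enough for Theorem 1, even if no Handelman certificate is required (Appendix E).

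**Proposition 1.** *The one-state program that adds independent fair signs to three counters has $\mathbb E(T)=O(n^2)$. No polynomial $\eta$ is nonnegative on $\{-1,0,1,\dots\}^3$ and satisfies $D_a\eta\le-1$ on $\{0,1,\dots\}^3$.*

## 4 Graded Certificates

A *linear map* has the form $f_q(x)=r(q)\cdot x+h(q)$. For an edge $e$ from $q$ to $q'$,
$$\Delta_ef=d_ef+(r(q')-r(q))\cdot x,$$
where $d_ef$ is a constant. We use the following terms.

- The *drift* of $f$ on an action $a$ is $d_af=\sum_ep_e\,d_ef$.
- The map $f$ is *noisy* on $a$ if $d_ef$ is not the same for all edges of $a$.
- The action $a$ *switches* a counter $c$ if $r_c(q')\ne r_c(q)$ for some edge of $a$.
- A map $f\succeq0$ *bounds* an action $a$ if $d_af<0$. It *bounds* a counter $c$ if $r_c(q)>0$ for all $q$.

We give each item $i$ a weight $w_i$. The intended meaning is that the value of $i$ stays below $n^{w_i}$.

**Definition 4 (Level).** A linear map $f$ has *level* $\Lambda$ if:

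- L1: $w_c\le\Lambda$ for every counter $c$ occurring in $f$;
- L2: $w_a+w_c<\Lambda$ whenever $a$ switches $c$;
- L3: $w_a<\Lambda$ whenever $d_af>0$, and $w_a\le\Lambda$ whenever $d_af<0$;
- L4: $w_a+1<2\Lambda$ whenever $f$ is noisy on $a$.

**Definition 5 (Graded Certificate).** A *graded certificate* consists of weights $w_i>1$ and, for every item $i$, one of the following.

- (D) A linear map of level $w_i$ that bounds $i$.
- (V) If $i$ is an action: the weight $\theta$ of some counter, and a linear map $g$ that is noisy on $i$ and involves only counters of weight at most $\theta$. Both $g$ and $-g$ must have level $w_i-\theta$.

The *height* of the certificate is the largest weight of an action.

In case (V), condition L4 for $a=i$ gives $2\theta+1<w_i$.

**Example 3.** Let $\kappa>0$. In Example 1, the map $x+y$ gives both counters weight $1+\kappa$. Case (V) with $g=x$ gives the action weight $3+3\kappa$.

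In Example 2, the map $x+y+z$ gives weight $1+\kappa$ to $x,y,z,b_1,b_2$. The map equal to $x$ in state 1 and to $y$ in state 2 gives weight $2+3\kappa$ to $a_1,a_2$. The map $u$ gives $u$ weight $3/2+2\kappa$. Through L4, this last bound relies on the heavier item $a_1$.

The next two theorems are proved in Appendices A and B.

**Theorem 3 (Soundness).** *A graded certificate of height $k$ implies $\mathsf T(n)=O(n^k)$.*

**Theorem 4 (Existence).** *A strongly connected program with $k^*<\infty$ has, for every $\kappa>0$, a graded certificate of height at most $(1+\kappa)k^*$.*

## 5 The Synthesis Algorithm

**Theorem 5 (From Certificates to pRSMs).** *A program with a graded certificate of height $k$ has a Handelman pRSM of degree at most $k$. For every polynomial $g$, it also has a Handelman pRSM, of some degree, with $\eta_q\succeq g$ for all $q$.*

The proof is in Appendix C. For a strongly connected program, the analysis is as follows.

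1. *Template.* Introduce unknown weights and one unknown linear map per item.
2. *Constraints.* Write Definition 5 as a Boolean combination of linear inequalities. It has polynomial size, and no two unknowns are multiplied.
3. *Decision.* Test satisfiability, which is in NP. By Theorems 3 and 4, the formula is satisfiable exactly when the program is polynomial w.o.p.
4. *Exponent.* Compute the infimum of the height by linear quantifier elimination. It is rational. By Theorems 3 and 4, it equals both $k^*$ and $\limsup_n\log\mathsf T(n)/\log n$.
5. *Synthesis.* Run the linear program of [7] with degree $\lfloor k^*\rfloor$. It is feasible by Remark 1 and Theorem 5, applied to a certificate of height below $\lfloor k^*\rfloor+1$.

This proves Theorem 2. Appendix D reduces arbitrary control graphs to strongly connected ones and proves Theorem 1.

## 6 Conclusion and Future Work

For counter programs, polynomial time with overwhelming probability is decidable and guarantees that Handelman-based synthesis succeeds. We leave three questions open: whether this property is decidable in polynomial time, whether it follows from polynomial bounds on all moments of $T$, and whether completeness extends to programs that reset or copy counters.

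## A Proof of Theorem 3

**Lemma 1.** *Let $f$ be a linear map, and let $B_i\ge n$ for all items $i$. Start with counters at most $n$. Let $\tau$ be the first time at which the program terminates or some item $i$ exceeds $B_i$. Put*
$$R(f)=n+\sum_{a\text{ switches }c}B_aB_c+\sum_{d_af>0}B_a+\sum_{d_af=0,\ f\text{ noisy on }a}\sqrt{nB_a}.$$
*Under every scheduler, the following hold at all times $t\le\tau$, except with probability $O(e^{-2n})$. The constants depend only on the program and on $f$.*

*(a) Every item bounded by $f$ has value $O(R(f))$.*

*(b) Let $F\ge1$ satisfy $F\ge B_c$ for all counters $c$ in $f$. Every action on which $f$ is noisy has value $O(F^2+FR(f)+FR(-f))$.*

*Proof.* The successive outcomes of each action are i.i.d., and we may sample them in advance.

(a) The initial value of $f$ and the switching terms contribute $O(R(f))$. Consider the sum of $d_ef$ over the first $j\le B_a+1$ uses of $a$. It is $O(B_a)$ if $d_af>0$. If $d_af=0$, it is $0$ or $O(\sqrt{nB_a})$. If $d_af<0$, it is at most $j\,d_af/2+O(n)$. Thus the current value of $f$, plus a positive multiple of the value of each action with negative drift, is $O(R(f))$. The claim follows because $f\succeq0$ and all counters are at least $-U$.

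(b) If the action $a$ switches a counter, its value is at most $B_a+1=O(R(f))$. Assume it does not. Along the run, $|f|=O(F)$ and
$$\sum(\Delta f)^2=f_{\rm end}^2-f_{\rm start}^2-2\sum f\,\Delta f .$$
Split each $\Delta f$ into its switching part, its drift, and the centred part $d_ef-d_bf$, where $b$ is the action used. The first two parts contribute $O(FR(f)+FR(-f))$ to the last sum.

The third part gives a martingale with increments $O(F)$ that moves only at noisy actions. It contributes $O(F\sum_{b\text{ noisy}}\sqrt{nB_b})$, which obeys the same bound because $B_b\ge n$.

Finally, the uses of $a$ contribute i.i.d. terms $(d_ef)^2$ of positive mean to the left side. So $j$ uses contribute at least $\Omega(j)-O(n)$. ∎

To prove Theorem 3, take $B_i=n^{w_i}$. In case (D), L2–L4 give $R(f)=o(n^{w_i})$. In case (V), take $F=n^\theta$. Then $R(\pm g)=o(n^{w_i-\theta})$ and $F^2=o(n^{w_i})$. Hence, except with probability $O(e^{-2n})$, no item exceeds its bound at time $\tau$. In that event $T=\tau\le\sum_an^{w_a}$. ∎

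## B Proof of Theorem 4

### B.1 The True Weights

Let $M_i(n)$ be the largest $m$ with the following property. For some initial state and scheduler, with all counters initially $n$, item $i$ reaches value at least $m$ before time $T$ with probability at least $e^{-n}$.

The function $M_i$ is nondecreasing and is $O(n+\mathsf T(n))$. It is also $\Omega(n)$: for an action, follow a fixed cycle through it.

Choose $n_1<n_2<\cdots$ attaining the limit inferior $k^*$. From now on $N$ tends to infinity along the numbers $\lfloor n_j/\log n_j\rfloor$. By a diagonal argument, we may thin this sequence so that all the limits in
$$w_i=\sup_{J\in\mathbb N}\ \lim_N\frac{\log M_i(JN)}{\log N}$$
exist. Then $1\le w_i\le k^*$. For each $\delta>0$, we eventually have $M_i(JN)\le N^{w_i+\delta}$ for every fixed $J$, and $M_i(JN)\ge N^{w_i-\delta}$ for some fixed $J$.

For $\Lambda\ge1$, call a linear map $f$ *$\Lambda$-tame* if:

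- $w_a+w_c\le\Lambda$ whenever $a$ switches $c$;
- $w_a\le\Lambda$ whenever $d_af>0$;
- $w_a+1\le2\Lambda$ whenever $d_af=0$ and $f$ is noisy on $a$.

Let $v_a$ be the least value of $\Lambda+\theta$ for which $\theta$ is a counter weight and there is a map $g$ such that $g$ is noisy on $a$, only counters of weight at most $\theta$ occur in $g$, and $\pm g$ are $\Lambda$-tame. Put $v_a=\infty$ if there is none. The minimum exists because only finitely many values of $\Lambda$ matter. Note that every action $b$ on which such a $g$ is noisy satisfies $w_b+1\le2\Lambda$.

**Lemma 2.** *(a) If a $\Lambda$-tame map bounds $i$, then $w_i\le\Lambda$. (b) Every action satisfies $w_a\le v_a$.*

*Proof.* Put $n=JN$ and $B_i=N^{w_i+\delta}\ge M_i(2n)$. Each item exceeds its bound before $T$ with probability below $e^{-2n}$. So, except with probability $O(e^{-2n})<e^{-n}$, Lemma 1 applies to the whole run.

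In (a) this gives $M_i(JN)=O(N^{\Lambda+2\delta})$ for all $J$ and $\delta$. In (b) it gives $w_a\le\max(2\theta,\theta+\Lambda)$, which suffices if $\theta\le\Lambda$. If $\theta>\Lambda$, then $w_a\le2\Lambda-1<\theta+\Lambda$. ∎

### B.2 Assisted Strategies

We give the scheduler two further tools.

- Each edge $e$ of an action $a$ yields a *forced action*, which takes $e$ surely. Its weight is $w_e=(w_a+1)/2\le w_a$.
- A *shuttle* on an edge sits at one of the edge's two ends. From that end, the scheduler may ride it to the other end without changing the counters.

An *assisted strategy* starts with zero counters and ignores termination. It may use actions, forced actions and a bounded number of shuttles, placed as it likes. A run is *$\delta$-frugal* if it uses each forced action $e$ only $O(N^{w_e-\delta})$ times, and each shuttle on an edge of $a$ only $O(N^{w_a-\delta})$ times.

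**Lemma 3.** *Let $\delta>0$. Suppose that, with probability at least $1/2$, an assisted strategy brings item $i$ to $\Omega(N^s)$ by a $\delta$-frugal run in which every counter $c$ stays above $-O(N^{w_c-\delta})$. Then $w_i\ge s$.*

*Proof.* Shrink $\delta$ so that $w_a-\delta>1$ whenever $w_a>1$. We interleave the assisted run with boundedly many independent *helper* runs. Each run has its own account, and the real counters are the sum of the accounts. A run is advanced only when its state is the real state.

A helper for item $j$ starts with $JN$ in every counter. With probability at least $e^{-JN}$, it brings $j$ to $H_j=\lfloor N^{w_j-\delta/2}\rfloor$ while keeping its account nonnegative.

We first work under a modified law $\mathbb Q$, in which some outcomes are dictated and some are biased.

- *Dictated steps.* We use $O(N)$ dictated steps and a spare account of size $O(N)$. They carry us between the starting states of the runs. They also implement the forced actions and shuttles of all actions with $w_a=1$.
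- *Reserves.* For each counter $c$, run a helper at the start and then retire it. Its account covers the debt of the assisted run in $c$.
- *Shuttles with $w_a>1$.* Give each shuttle its own helper for $a$. Except with probability $e^{-\Omega(H_a)}=o(e^{-JN})$, the shuttle's edge occurs in $\Omega(H_a)$ of the first $H_a$ uses of $a$. So a successful helper passes between the two ends $\Omega(H_a)$ times. Park it at the shuttle's initial end. To ride, advance it until it reaches the other end.
- *Forced actions with $w_a>1$.* Give each edge $e$ of $a$ its own helper for $a$, parked just before its first use of $a$. To execute $e$, resume this helper. For each of its first $H_a$ uses of $a$, toss one coin with heads probability $\rho=(N/H_a)^{1/2}$. On tails, the use proceeds normally. On heads, the outcome is $e$ and is booked to the assisted run. The helper is then parked again, and makes its pending use, unbiased, when resumed. With probability $1-o(1)$ there are at least $\rho H_a/2=\Omega(N^{w_e-\delta/4})$ heads, which is enough.

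We abort if any supply runs out. Under $\mathbb Q$, the runs and the coins are independent. So the event $E$ that the real run brings $i$ to $\Omega(N^s)$ before terminating has $\mathbb Q(E)\ge e^{-O(N)}$.

A real randomized scheduler follows the same rules. It draws each coin after seeing the outcome, from its conditional law under $\mathbb Q$. The likelihood ratio $Z=d\mathbb Q/d\mathbb P$ is then a product over the outcomes. A dictated step has $\chi^2$-divergence $O(1)$, and a biased step has $O(\rho^2)$. These divergences sum to $O(N)$ on every run, so $\mathbb E(Z^2)\le e^{O(N)}$. By Cauchy–Schwarz,
$$\mathbb P(E)\ge\mathbb Q(E)^2/\mathbb E(Z^2)\ge e^{-O(N)}.$$
Hence $M_i(J'N)=\Omega(N^s)$ for some $J'$. ∎

### B.3 Flows

A *move* is an action or a forced action. Let $\mathcal M_\Lambda$ be the set of moves of weight greater than $\Lambda$. A *circulation* is a real vector $z$, indexed by moves, whose expected inflow equals its outflow at every state. It is a *flow* if $z\ge0$.

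Fix $\Lambda\ge1$. The *$c$-blocks* are the connected components of the undirected graph on the states formed by the edges of actions with $w_a+w_c>\Lambda$. A move of weight at least $\Lambda$ never leaves a block. The *effect* $z(c,K)$ on a $c$-block $K$ is the sum, over moves $b$ with source in $K$, of $z_b$ times the mean update of $c$ by $b$.

A linear map is *blockwise* if each $r_c$ is constant on $c$-blocks. This is the first tameness condition. For a blockwise map and a circulation on moves of weight at least $\Lambda$,
$$\sum_bz_b\,d_bf=\sum_{c,K}r_c(K)\,z(c,K).$$

Tucker's theorem [14] concerns the systems $z\ge0,\ Bz=0,\ Ez\ge0$ and $r\ge0,\ E^{\top}r+B^{\top}h\le0$. It gives solutions for which $z-E^{\top}r-B^{\top}h$ and $r+Ez$ are positive in every coordinate. We take $B$ to express conservation and $E$ to list the effects, and add a constant to $h$. This yields:

> (†) For any set $\mathcal M$ of moves of weight at least $\Lambda$, there are a flow $z$ on $\mathcal M$ with nonnegative effects and a blockwise $f\succeq0$ with nonpositive drifts on $\mathcal M$. For each $b\in\mathcal M$, either $z_b>0$ or $d_bf<0$. For each block, either $z(c,K)>0$ or $r_c(K)>0$.

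If $\mathcal M\supseteq\mathcal M_\Lambda$, then $f$ is $\Lambda$-tame. Indeed, a noisy action with zero drift has an edge with $d_ef>0$, so $w_e\le\Lambda$.

Take $\mathcal M=\mathcal M_\Lambda$. By Lemma 2(a), no action in $\mathcal M_\Lambda$ has negative drift. Neither has a forced action in $\mathcal M_\Lambda$, since its parent action would then have negative drift too. We obtain a flow $\mu_\Lambda$ with nonnegative effects that is positive on all of $\mathcal M_\Lambda$.

### B.4 Executing a Flow

A vector $m$ is *$\Lambda$-available at* a state $p$ if, for some $\delta>0$, an assisted strategy does the following with probability $1-o(1)$. It starts at $p$ and completes $\lceil N^{\Lambda+\delta}\rceil$ *rounds*, each ending at $p$. The run is $\delta$-frugal, and throughout round $j$ every counter $c$ is at least $jm_c-O(N^{w_c-\delta})$.

Smaller vectors are then available too. Such a strategy can serve as a subroutine that performs one round per call, with its own account and shuttles. Its behaviour does not depend on when it is called. We only ever combine boundedly many subroutines.

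A move is *$\Lambda$-free* if it lies in $\mathcal M_\Lambda$, or is an action with $w_a=\Lambda<v_a$. By Lemma 2(b), every $\Lambda$-free action has $v_a>\Lambda$.

**Lemma 4.** *Let $\Lambda\ge1$, let $z$ be a flow on $\Lambda$-free moves, and let $p$ be a state. Assume $z(c,K)\ge0$ for all blocks $K$ that do not contain $p$. Let $m_c$ be the effect on the $c$-block of $p$. Then $m$ is $\Lambda$-available at $p$, by a strategy that uses each action in the support of $z$ at least $\Omega(N^{\Lambda+\delta})$ times.*

*Proof.* We use induction on $\lfloor\Lambda\rfloor$. The induction hypothesis is not needed when $\Lambda<2$.

A *loop* $\gamma$ is a recurrent class of a memoryless choice of moves, together with a base state in that class. Let $z_\gamma$ list the expected numbers of uses of the moves during one excursion from the base state. By repeatedly subtracting loops, write $z=\sum_\gamma\lambda_\gamma z_\gamma$ with $\lambda_\gamma>0$. Excursion lengths have exponential tails. So, with probability $1-o(1)$, all excursions below have length at most $\log^2N$.

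In Steps 1 and 2, fix a loop with base state $s$, and let $\xi$ be the total update of an excursion. We show that $\mathbb E\xi$ is $\Lambda$-available at $s$, with one excursion per round. Choose a basis of the span of the values of $\xi-\mathbb E\xi$. We treat each basis vector $\nu$ separately.

*Step 1: Correcting vectors.* Let $\theta_1<\dots<\theta_l$ be the counter weights that are at most $\Lambda/2$. For each $j$ we find a vector $\nu^j$ such that $\pm\nu^j$ are $(\Lambda-\theta_j)$-available at $s$, and $\nu^j_c=\nu_c$ whenever $w_c\le\theta_j$.

Put $\Lambda'=\Lambda-\theta_j\in[1,\Lambda-1]$, and form the blocks with respect to $\Lambda'$. We seek a circulation $\zeta$ on $\mathcal M_{\Lambda'}$ with
$$\zeta(c,K)=\nu_c\,\mathbf 1_{s\in K}\qquad\text{for all $c$-blocks $K$ with }w_c\le\theta_j .$$

Suppose there is none. By linear duality there is a blockwise map $g$, with coefficients $r$ of any sign, that involves only these counters, has zero drift on $\mathcal M_{\Lambda'}$, and satisfies $r(s)\cdot\nu\ne0$. Both $\pm g$ are $\Lambda'$-tame.

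The moves of the loop lie in $\mathcal M_{\Lambda'}$, so $r(s)\cdot\xi$ is the sum of $d_eg$ over the excursion. This sum is not always zero, because $r(s)\cdot\nu\neq0$. Hence $g$ is noisy on some action $a$ of the loop. Then $v_a\le\Lambda'+\theta_j=\Lambda$, which contradicts freeness.

So $\zeta$ exists. Restrict it to the block of $s$ for a counter of weight $\theta_j$. Lighter counters have finer blocks, so the displayed equations survive. Heavier counters have coarser blocks. Thus, for every counter, $\zeta$ now has zero effect on blocks that do not contain $s$.

Let $\nu^j$ be the total effect of $\zeta$. For large $C$, both $C\mu_{\Lambda'}\pm\zeta$ are flows. The induction hypothesis applies to them and shows that $\pm\nu^j$ are $\Lambda'$-available at $s$.

*Step 2: Cancelling the noise.* Take $\delta$ small compared with the constants $\delta$ of these subroutines, and perform $\lceil N^{\Lambda+\delta}\rceil$ excursions. Let $Y$ be the running sum of the $\nu$-coordinates of $\xi-\mathbb E\xi$. Keep integers $Y_1,\dots,Y_l$, initially $0$, and put $Y_{l+1}=0$.

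After each excursion, if $|Y-Y_j|\ge N^{\theta_j-\delta}$, move $Y_j$ to $\lfloor Y\rfloor$ in unit steps. After each unit step, call the subroutines so that, for every $j$, the number of calls of $-\nu^j$ minus the number of calls of $\nu^j$ equals $Y_j-Y_{j+1}$.

The increments of $Y$ between updates of $Y_j$ are orthogonal, and each has size at least $N^{\theta_j-\delta}-1$. So the expected total variation of $Y_j$ is $O(N^{\Lambda-\theta_j+2\delta})$. By Markov's inequality, with probability $1-o(1)$ no subroutine is exhausted.

The noise that remains after the calls is
$$\nu Y-\sum_j\nu^j(Y_j-Y_{j+1})=\nu(Y-Y_1)+\sum_j(\nu-\nu^j)(Y_j-Y_{j+1}).$$
Consider its coordinate $c$.

- If $w_c=\theta_i$, the terms with $j\ge i$ vanish. The others are $O(N^{\theta_i-\delta})$.
- If $w_c>\Lambda/2$, every term is $O(1+\max|Y|)$. By Kolmogorov's inequality, with probability $1-o(1)$ this is $O(N^{\Lambda/2+\delta})$, which is $O(N^{w_c-\delta})$ for small $\delta$.

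The forced actions of the loop have weight above $\Lambda$, so the run is $\delta$-frugal for small $\delta$. Thus $\mathbb E\xi$ is $\Lambda$-available at $s$.

*Step 3: Combining the loops.* Take a still smaller $\delta$. Give each edge the weight of its action, and choose a maximum-weight spanning tree rooted at $p$. It contains a spanning tree of every block. Put a shuttle at the parent end of each tree edge. If that edge belongs to action $a$, give it the threshold $b=\lceil N^{\Lambda-w_a+2\delta}\rceil$.

Each state $q$ has a clock $y_q$, initially $0$. A *tick* at $q$ does the following.

1. Increment $y_q$.
2. Bring the number of calls of each loop $\gamma$ based at $q$ up to $\lfloor\lambda_\gamma y_q\rfloor$.
3. For each child $q'$ whose lag $y_q-y_{q'}$ has reached its threshold $b$, ride to $q'$, perform $b$ ticks there, and ride back.

A round is one tick at $p$. In $\lceil N^{\Lambda+\delta}\rceil$ rounds, each shuttle is ridden $O(N^{w_a-\delta})$ times.

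Adjacent clocks always differ by at most their threshold. Tree edges inside a $c$-block satisfy $\Lambda-w_a<w_c$. So clocks in one $c$-block differ by $O(N^{w_c-\delta})$. Choose a state $q_K$ in each block, taking $p$ in its own block. Counter $c$ is then always at least
$$\sum_Ky_{q_K}\,z(c,K)-O(N^{w_c-\delta})\ \ge\ y_pm_c-O(N^{w_c-\delta}).$$

Since $w_a\ge1$, all thresholds are $o(N^{\Lambda+\delta})$. So every loop is run $\Omega(N^{\Lambda+\delta})$ times, and the law of large numbers gives the last claim. ∎

### B.5 Extracting the Certificate

Call an action *diffusive* if $v_a=w_a$. The definition of $v_a$ then supplies $g$ and $\theta$ for case (V), with L1–L4 holding as non-strict inequalities.

Let $i$ be any other item, and put $\Lambda=w_i$. Apply (†) to the $\Lambda$-free moves. We claim that $f$ bounds $i$. Suppose it does not.

- If $i$ is an action, then it is $\Lambda$-free, so $z_i>0$.
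- If $i$ is a counter, then there is only one $i$-block, and $z$ has positive effect on it.

In both cases Lemma 4 applies with $m\ge0$ and brings $i$ to $\Omega(N^{\Lambda+\delta})$. Lemma 3 gives $w_i\ge\Lambda+\delta$, a contradiction.

The map $f$ is $\Lambda$-tame. By Lemma 2(a), every item that it bounds has weight at most $\Lambda$. Any other counter occurring in $f$ is switched by some action, because the graph is connected. Hence L1–L4 hold non-strictly. Moreover, an action with positive drift is not $\Lambda$-free, so it has weight $\Lambda$ only if it is diffusive.

It remains to make the inequalities strict. For small $\kappa>0$, put
$$w_i'=\begin{cases}(1+\kappa)w_i-3\kappa^2&\text{if $i$ is a diffusive action,}\\(1+\kappa)w_i-2\kappa^2&\text{otherwise.}\end{cases}$$
A level $\Lambda$ becomes $\Lambda'=(1+\kappa)\Lambda-2\kappa^2$ in case (D), and $\Lambda'=(1+\kappa)\Lambda-\kappa^2$ in case (V). We check the conditions.

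- L1 and the non-strict half of L3 are preserved.
- L2 holds because $w'_a+w'_c\le(1+\kappa)\Lambda-4\kappa^2$.
- The strict half of L3 is immediate in case (V). In case (D), ties occurred only for diffusive actions, and these are now broken.
- L4 holds because $2\Lambda'-w'_a-1\ge\kappa-2\kappa^2>0$.

Finally $w_i'>1$, and the height is at most $(1+\kappa)k^*$. ∎

## C Proof of Theorem 5

Let $\deg_w$ be the degree in which counter $c$ has weight $w_c$, with $\deg_w0=-\infty$. Say that a polynomial map $F$ has *order* $\Lambda$ if $\deg_wF\le\Lambda$ and, for every action $b$:

- $D_bF\preceq E$ for some polynomial $E$ with $\deg_wE<\Lambda-w_b$;
- $\deg_w\Delta_eF<\Lambda-w_b/2$ for every edge $e$ of $b$.

By L1–L4, a linear map of level $\Lambda$ has order $\Lambda$. Order is preserved by sums, by positive multiples and by increasing $\Lambda$. If $F,G\succeq0$ have orders $\Lambda$ and $\Lambda'$, then $FG$ has order $\Lambda+\Lambda'$. This follows from
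$$\Delta_e(FG)=F\,\Delta_eG+G\,\Delta_eF+\Delta_eF\,\Delta_eG.\tag{‡}$$

*One map per item.* For every item $i$ we find $F_i\succeq0$ of order $w_i$, with $F_c\succeq x_c$ for counters and $D_aF_a\preceq-1$ for actions. In case (D), scale the given map. An action $a$ switches no counter of its own map, by L2.

In case (V), put $\Lambda=w_a-\theta$. We have
$$\Delta_e(-g^2)=-2g\,\Delta_eg-(\Delta_eg)^2 .$$
Since $\pm g$ have level $\Lambda$, we get $\deg_wD_bg<\Lambda-w_b$. If $b$ switches no counter, then $-(\Delta_eg)^2$ is a nonpositive constant. If it switches one, then $\deg_w\Delta_eg<\Lambda-w_b$. In all cases $\deg_w\Delta_eg\le\theta$ and $\deg_w\Delta_eg<\Lambda-w_b/2$. So $-g^2$ has order $\theta+\Lambda=w_a$.

The action $a$ itself has $w_a>\Lambda$, so it has no drift and switches nothing. As $g$ is noisy on $a$, the polynomial $D_a(-g^2)$ is a negative constant.

Let $H=C(1+\sum_{w_c\le\theta}F_c)^2$, with $C$ so large that $H\succeq g^2$. This map has order $2\theta<w_a$, so $D_aH\preceq0$. Take $F_a$ to be a multiple of $H-g^2$.

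*Removing the errors.* For each action $a$ and monomial $x^\alpha$, put $W=w_a+\deg_wx^\alpha$. We construct $\eta^{a,\alpha}\succeq0$ with
$$\deg_w\eta^{a,\alpha}\le W,\qquad D_b\eta^{a,\alpha}\preceq-\mathbf 1_{b=a}\,x^\alpha\quad\text{for all }b.$$
Only finitely many pairs $(a,\alpha)$ lie below any bound, so we may use induction on $W$.

The map $G=F_a\prod_cF_c^{\alpha_c}$ has order $W$. By (‡),
$$D_bG\preceq-\mathbf 1_{b=a}\,x^\alpha+E_b,\qquad\deg_wE_b<W-w_b .$$
For every $b$ and every term $\lambda x^\beta$ of $E_b$, add $|\lambda|\,\eta^{b,\beta}$ to $G$. These maps exist by induction, and the result is $\eta^{a,\alpha}$.

Now $\eta=\sum_a\eta^{a,0}$ is a Handelman pRSM. Its degree is at most $k$, because all weights exceed $1$.

The same correction, applied to $\prod_cF_c^{\alpha_c}$, gives a map that is $\succeq x^\alpha$ and has $D_b\preceq0$ for all $b$. Adding multiples of these maps to $\eta$ proves the second claim. ∎

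## D Proof of Theorem 1

Let $S$ be a strongly connected component of the program $P$. Call an action with source in $S$ *leaky* if one of its edges leaves $S$. Choose $\rho\in(0,1)$ such that every leaky action stays in $S$ with probability at most $\rho$.

If $S$ has an internal edge, define a strongly connected program $P_S$ on $S$. Keep the non-leaky actions. Replace each internal edge of a leaky action by a deterministic action that also decrements a fresh counter $z$.

*$P$ is polynomial w.o.p. if and only if every $P_S$ is.* Before terminating, a run of $P_S$ from counters at most $n$ uses the new actions at most $n$ times. So $P$ imitates it at a cost of $e^{-O(n)}$ in probability. Hence $\mathsf T_{P_S}(n)\le\mathsf T_P(Cn)$ for a constant $C$.

Conversely, for a large constant $C$, a run of $P$ uses leaky actions of $S$ more than $Cn$ times with probability at most $e^{-2n}$. Until then, its stay in $S$ is a run of $P_S$ under a randomized scheduler, started with $z=Cn$. Each component is visited at most once, and counters grow by at most $U$ per step. So the polynomial bounds compose.

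Together with Sect. 5, this equivalence proves membership in NP.

*Constructing the pRSM.* Process the components in reverse topological order. Suppose $\eta$ is defined on all components after $S$. Choose $g\succeq1$ such that $g-1\succeq\eta_{q'}(x+u_e)$ for every edge $e=(q,u_e,q')$ leaving $S$.

By Theorems 4 and 5, the program $P_S$ has a Handelman pRSM $\eta'\succeq g$. If $S$ has no internal edge, take $\eta'=g$. For $q\in S$, define
$$\eta_q(x)=\sum_{j\ge0}\rho^j\,\eta'_q(x,j).$$
This is a polynomial with nonnegative coefficients. For non-leaky actions, $D_a\eta\preceq-1$ follows term by term.

An internal edge of a leaky action satisfies $\eta'_{q'}(x+u_e,j)\preceq\eta'_q(x,j+1)$. So, coefficientwise, the internal edges contribute at most
$$\sum_{j\ge0}\rho^{j+1}\eta'_q(x,j+1)=\eta_q(x)-\eta'_q(x,0)\preceq\eta_q(x)-g$$
to the expected next value. The leaving edges contribute at most $g-1$. Hence $D_a\eta\preceq-1$. ∎

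## E Proof of Proposition 1

Each counter survives $t$ steps with probability $O(n/\sqrt t)$. By independence, $\mathbb P(T>t)=O(n^3t^{-3/2})$, so $\mathbb E(T)=O(n^2)$.

Suppose $\eta$ exists, and let $H$ be its leading form, of degree $k$. On the positive octant $O$ we have $H\ge0$. We also have $\nabla^2H\le0$ there, because $D_a\eta$ equals $\frac12\nabla^2H$ plus terms of degree below $k-2$.

Put $r^2=x^2+y^2+z^2$ and $\varphi=xyz\,e^{-r^2/2}$. Then $\nabla^2\varphi=(r^2-9)\varphi$. Homogeneity gives $\int_Or^2H\varphi=(k+6)\int_OH\varphi$. By Green's identity,
$$0\ge\int_O\varphi\,\nabla^2H=(k-3)\int_OH\varphi+\int_{\partial O}H\,|\nabla\varphi| .$$
So $k\le3$. If $k=3$, then $H$ vanishes on $\partial O$ and is a multiple of $xyz$.

Therefore $\eta=\lambda(x+1)(y+1)(z+1)+Q$ with $\deg Q\le2$. The first summand has zero drift. It vanishes on the ray $(t,-1,-1)$ and on its two permutations. So the coefficients of $x^2$, $y^2$ and $z^2$ in $Q$ are nonnegative. Their sum equals $D_a\eta$, which contradicts $D_a\eta\le-1$. ∎
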